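\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,parskip,amsmath,amssymb,amsthm,algorithm,algpseudocode,booktabs,tcolorbox}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Rm}{\mathfrak{R}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\dec}{\mathrm{dec}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\vn}[1]{\|#1\|_{\mathrm{var}}}
\allowdisplaybreaks

\title{Corrupted Constraints at the Unconstrained Rate,\\ for Every Convex Feedback Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
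\maketitle

\begin{abstract}
We study online learning with adversarial losses and unknown, noisy constraints whose means drift by an unknown total amount $C$. Performance is measured by regret and by \emph{positive} violation, in which rounds cannot compensate for each other. We prove that, for \emph{every} convex feedback model with $K$ actions, this problem is essentially as easy as its unconstrained version. If the unconstrained problem has regret rate $r\ge\sqrt T$ against comparators that switch once, then a single learner has expected violation $\Ot(r\log K+C)$ and expected regret $\Ot(r\log K+C/\rho)$, for any fixed number of constraints. The learner knows neither $C$ nor the Slater margin $\rho$, and needs no margin when $C\le r$. The bounds do not depend on the size of the class of constraint functions, and the terms in $C$ are optimal up to logarithms. For multi-armed bandits, this replaces the $C\sqrt T$ regret term of Stradi et al.\ (2026) by an additive one. The same theorem covers linear, convex, Lipschitz and agnostic contextual bandits. The proof shows that every such problem has a no-regret learner whose strategies have polylogarithmic quadratic variation, and that the constraint values of such a learner can be forecast at every round from a single holdout.
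\end{abstract}

\section{Introduction}

A learner facing unknown constraints has to compete with the best feasible strategy while discovering which strategies are feasible. When constraints express safety, a very safe round does not repair an unsafe one. The appropriate measure is then the \emph{positive} violation, which sums the positive parts of the per-round violations. Sublinear regret and sublinear violation are incompatible under arbitrary constraints~\citep{mannor}. Thus, one looks for bounds that grow with a corruption level $C$, the total deviation of the constraints from stationarity.

\citet{source} studied this question for multi-armed bandits (MABs) with adversarial losses and unknown $C$. With full feedback on the constraints, they obtain $\Ot(\sqrt T+C)$ regret and positive violation. With bandit feedback, their regret bound becomes $\Ot(\sqrt T+C\sqrt T)$, and they conjecture that a polynomial loss is unavoidable.

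Their question is one case of a wider one: does partial feedback make constraints costly? Without constraints, one theory covers all convex feedback models, and the number of actions enters only through its logarithm~\citep{lg,frss}. With constraints, the general primal-dual reductions allow violations to cancel~\citep{unifying,bcc}. Bounds on positive violation usually come from estimating the constraint function, at a cost that grows with the size of its class. That cost can far exceed the cost of minimizing regret. For example, convex functions on $\mathbb R^d$ have $\varepsilon$-entropy of order $\varepsilon^{-d/2}$, yet they admit $\mathrm{poly}(d)\sqrt T$ bandit regret. Appendix~\ref{app:related} discusses related works further.

\begin{tcolorbox}[colback=blue!5,colframe=blue!60]
\centering\emph{Does every problem that is learnable without constraints remain learnable at the same rate under unknown, corrupted constraints, when violations cannot cancel?}
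\end{tcolorbox}

We show that it does, up to logarithmic factors and a necessary additive term in $C$.

\subsection{Original Contribution}

\paragraph{Main result} Let $\Rm_n$ be the minimax regret of the unconstrained problem over $n$ rounds, against action sequences with at most one switch. Let
\[
\Rm_T^+:=\sqrt T\cdot\max\Big\{1,\ \max_{n\le T}\Rm_n/\sqrt n\Big\}.
\]
This has the order of $\Rm_T$ for the usual rates $n^\alpha$ with $\alpha\ge1/2$. For every convex feedback model with $K$ actions and $m$ constraints, we obtain
\[
\E V_T\le\Ot\big(m^{1/4}\,\Rm_T^+\ln K+C\big),\qquad
\E R_T\le\Ot\big(m^{1/4}\,\Rm_T^+\ln K+C/\rho\big),
\]
where $V_T$ is the positive violation, $R_T$ is the regret and $\rho$ is the Slater margin. Here $\Ot$ hides only powers of $\log(mT)$. The term $C/\rho$ disappears when $C\le\Rm_T^+$. Theorem~\ref{thm:main} gives a sharper form, and Proposition~\ref{prop:lower} shows that $\Rm_T$ and both corruption terms are necessary.

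\paragraph{Stable learners} In Section~\ref{sec:stable}, we prove that every such model has a no-regret learner whose strategies have polylogarithmic quadratic variation in Hellinger distance, on every play. This holds however intricate the required exploration is.

\paragraph{Forecasting} In Section~\ref{sec:forecast}, we forecast the constraint values of any such sequence of strategies with total error $\Ot(\sqrt T\ln K+C)$, for fixed $m$. This step uses no structure of the constraint function.

\paragraph{Comparison with the state-of-the-art}
\begin{itemize}
\item For MABs, \citet{source} have a regret term $C\sqrt T/\rho$ and a violation term $KC$, and assume an arm that is strictly feasible in every round. Our terms are $\Ot(C/\rho)$ and $\Ot(C)$, where $\rho$ is the margin of a mixed strategy on average. For $C=\Oh(\sqrt T)$ both of our bounds are $\Ot(\sqrt T)$. Thus their conjectured trade-off does not occur, in expectation and up to logarithms.
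\item \citet{taming} obtain additive bounds when $C$ also counts the drift of the losses. Our losses are arbitrary.
\item \citet{unifying} and \citet{bcc} handle general decision spaces through regret minimizers. Their violation allows cancellations, and under adversarial constraints they guarantee a fraction of the optimum.
\item In terms of a bound $D/\gamma$ on the decision-estimation coefficient, \citet{frss} obtain unconstrained regret of order $\sqrt{DT\ln K}$. For fixed $m$ and $C=0$, our bounds exceed this by an additive $\sqrt T\ln K$ and logarithmic factors.
\end{itemize}
Our result is statistical: the learner comes from a minimax argument and is not computationally efficient. The bounds hold in expectation against an oblivious adversary. In contrast, the MAB algorithms of \citet{source} are efficient, have high-probability bounds, and depend only logarithmically on $m$.

\section{Preliminaries}\label{sec:prelim}

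There are $T\ge2$ rounds, $K\ge2$ actions and $m\ge1$ constraints. The number $K$ may be exponentially large. We set $L:=\lceil\log_2(2mT)\rceil$, so that $\sum_{k\le T}1/k\le L$. For $f:[K]\to\mathbb R$ and a strategy $x\in\Delta_K$, we write $f(x):=\sum_ax(a)f(a)$.

We describe feedback as in \citet{fkqr,frss}. There is a finite set $\mathcal Z$ of \emph{signals}, each with a known value $\val(z)\in[-1,1]$. A signal may also carry side information. A \emph{model} $M$ assigns a distribution $M(a)$ on $\mathcal Z$ to each action, and $f_M(a)$ is the mean value under $M(a)$. A \emph{convex feedback model} is a known compact set $\M$ of models that is closed under mixtures and contains some $M_0$ with $f_{M_0}\equiv0$.

\begin{tcolorbox}[colback=white,title=Protocol: Learner-Environment Interaction]
The adversary secretly fixes $M_{t,0},M_{t,1},\dots,M_{t,m}\in\M$ for all $t\in[T]$. In round $t$:
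\begin{enumerate}
\item the learner selects $x_t\in\Delta_K$ and draws $a_t\sim x_t$;
\item it observes fresh signals $z_{t,i}\sim M_{t,i}(a_t)$ for $i=0,\dots,m$, which may be correlated with each other.
\end{enumerate}
The mean loss is $\ell_t:=f_{M_{t,0}}$ and the mean constraints are $g_{t,i}:=f_{M_{t,i}}$.
\end{tcolorbox}

Noisy bandit feedback with means in a compact convex class $\mathcal F\ni0$ is the case $\mathcal Z=\{\pm1\}$, since an observation in $[-1,1]$ can be randomly rounded to a sign. MABs correspond to $\mathcal F=[-1,1]^K$.

\subsection{Performance Metrics}

Let $\bar g_i:=\frac1T\sum_tg_{t,i}$ and $G(x):=\max_i\bar g_i(x)$. The \emph{corruption} and the \emph{margin} are
\[
C:=\sum_{t=1}^Tc_t,\quad\text{where } c_t:=\max_{i,a}|g_{t,i}(a)-\bar g_i(a)|,\qquad\text{and}\qquad\rho:=-\min_{x\in\Delta_K}G(x).
\]
By the triangle inequality, $C$ is at most twice the total deviation from any other fixed constraints. In particular, it is at most $2m$ times the $\ell_1$ corruption of \citet{source}. We only assume feasibility, that is, $\rho\ge0$.

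Let $(x_t^*)$ minimize $\sum_t\ell_t(x_t^*)$ among sequences that switch at most once and satisfy $G(x_t^*)\le0$ for all $t$. With $[u]^+:=\max\{u,0\}$, the regret and the positive violation are
\[
R_T:=\sum_{t=1}^T\big(\ell_t(x_t)-\ell_t(x_t^*)\big),\qquad V_T:=\sum_{t=1}^T\max_{i\in[m]}[g_{t,i}(x_t)]^+.
\]
In particular, $R_T$ bounds the usual regret against the best fixed strategy that is feasible on average.

\subsection{The Unconstrained Problem}

Let $H^2(P,P'):=\sum_z(\sqrt{P(z)}-\sqrt{P'(z)})^2$ and $H_p^2(M,M'):=\sum_ap(a)H^2(M(a),M'(a))$. Recall that $H^2$ is jointly convex, that $H^2\le\mathrm{KL}$, and that $H^2\le\|P-P'\|_1\le2H$. Hence $|f_M(p)-f_{M'}(p)|\le2H_p(M,M')$. The decision-estimation coefficient of \citet{fkqr} is
\[
\dec_\gamma:=\max_{\bar M\in\M}\ \min_{p\in\Delta_K}\ \max_{M\in\M}\Big\{f_M(p)-\min_af_M(a)-\gamma H_p^2(M,\bar M)\Big\}.
\]

\begin{definition}
$\M$ has \emph{complexity} $D\ge1$ if $\dec_\gamma\le D/\gamma$ for all $0<\gamma\le\sqrt{DT}$. The number $D$ may depend on $T$.
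\end{definition}

Any unconstrained learner yields such a bound. Formally, $\Rm_n$ is the minimax value of $\E R_n$ in the protocol without constraints.

\begin{lemma}\label{lem:dec}
Every convex feedback model has complexity $D$ with $\sqrt{DT}=321\,\Rm_T^+$.
\end{lemma}

\section{Warm-Up: What Positive Violation Requires}

Suppose that the learner knew a strategy $s$ with $G(s)\le-1/\lambda$. Suppose also that, when a regret minimizer proposes $p_t$, an oracle revealed $v_t=G(p_t)$ and a constraint attaining it. Then
\[
x_t=\frac{p_t+\lambda[v_t]^+s}{1+\lambda[v_t]^+}
\]
satisfies $G(x_t)\le0$. Mixing with $s$ costs at most $2\lambda[v_t]^+$ for each unit of weight on $p_t$. The regret minimizer pays for this if its loss includes $2\lambda$ times the violated constraint whenever $v_t>0$. The benchmark incurs only $\Oh(\lambda C)$ of these penalties. No confidence set has to contain the benchmark, so corruption enters additively.

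The difficulty is to build the oracle. We need $G(p_t)$ to average accuracy about $T^{-1/2}$, and two obstacles stand in the way. First, a regret minimizer may keep moving to actions on which there are no data. Second, $p_t$ depends on earlier answers of the oracle, so reusing the data can overfit. A union bound over constraint functions would bring back the size of their class.

Section~\ref{sec:stable} removes the first obstacle and Section~\ref{sec:forecast} removes the second. Section~\ref{sec:main} removes the knowledge of $s$ and $\lambda$.

\section{Learning With Stable Strategies}\label{sec:stable}

For a real sequence $u$, let $\vn{u}^2$ be the maximum of $\sum_j(u_{t_{j+1}}-u_{t_j})^2$ over all $t_1<t_2<\cdots$. Then $\vn{\cdot}$ is a seminorm. We call $p_1,\dots,p_T\in\Delta_K$ \emph{$Q$-stable} if
\[
\sum_{a\in[K]}\vn{(\sqrt{p_t(a)})_t}^2\le Q.
\]
An arbitrary sequence may require $Q$ of order $T$.

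Let $\Omega$ be the set of action sequences with at most one switch, so $|\Omega|\le K^2T$. In the \emph{proposal game}, an adversary secretly fixes $\omega^*\in\Omega$. In round $t$ the learner announces $p_t$. The adversary then secretly picks $M_t\in\M$, using $p_t$, the history $h_t:=(p_s,a_s,z_s)_{s<t}$ and private randomness. Finally, $a_t\sim p_t$ and $z_t\sim M_t(a_t)$ are revealed.

\subsection{Construction}

By minimax duality, it suffices to play against a known prior. The posterior $q_t$ of $\omega^*$ is stable, because its movement is paid for by the entropy of $\omega^*$. However, sampling from the posterior may explore too little. Good exploratory distributions exist, but they may depend erratically on $q_t$.

We therefore choose exploratory distributions \emph{in hindsight}. We split time into a few dyadic intervals in which $q_t(\omega^*)$ never grows by more than a factor of four. We draw one exploratory action for each interval, which defines a hidden sequence $A_1,\dots,A_T$ with few switches. The learner plays the posterior law of $A_t$, obtained as a fixed point. It is stable because the hidden sequence has small entropy. It explores well because of the factor-four condition.

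\subsection{Theoretical Guarantees}

\begin{theorem}\label{thm:stable}
Let $\M$ have complexity $D$. There is a randomized learner for the proposal game whose announcements are always $Q$-stable, with $Q=\Oh(L^4\ln^2(KT))$, and which satisfies, against every adversary,
\[
\E\sum_{t=1}^T\big(f_{M_t}(p_t)-f_{M_t}(\omega_t^*)\big)=\Oh\big(L\sqrt{DT\ln(KT)}\big).
\]
\end{theorem}

\section{Forecasting the Constraints From a Holdout}\label{sec:forecast}

A \emph{forecaster} interacts with an \emph{analyst}, who sees only the forecasts and its own randomness. In round $t$, the analyst submits $p_t$, receives $\hat y_t\in\mathbb R^m$, and decides whether to \emph{mark} the round. In a marked round the forecaster privately receives $a_t\sim p_t$ and a fresh vector $Y_t\in[-1,1]^m$ with conditional mean $g_t(a_t):=(g_{t,i}(a_t))_i$. The goal is to predict $\bar g(p_t):=(\bar g_i(p_t))_i$.

\subsection{Algorithm}

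Algorithm~\ref{alg:forecast} divides time into \emph{runs}, separately for each action, and averages importance-weighted samples within the current run. We write $t^-$ for $t$ minus the largest power of two dividing $t$.

\begin{algorithm}[h]
\caption{Holdout Forecaster}\label{alg:forecast}
\begin{algorithmic}[1]
\State Set $\sigma\gets Lm^{1/4}\sqrt{Q/T}$, $\zeta_0\gets0$, and start a run at round $1$ for every action
\For{$t\in[T]$}
\State Receive $p_t$
\For{each action $a$, whose current run started at round $b$}
\State If $\vn{(\sqrt{p_s(a)})_{b\le s\le t}}^2>p_b(a)/9$, start a new run of $a$ at round $t$
\State $N_t(a)\gets1+{}$the number of marked rounds $s<t$ in the current run of $a$
\State For $s<t$, set $\psi_{s,t}(a)\gets\frac{p_t(a)}{p_s(a)N_t(a)}$ if $s$ is in this run and $p_s(a)>0$, and $0$ otherwise
\EndFor
\State $\zeta_t\gets\zeta_{t^-}+\mathcal N(0,\sigma^2I_m)$
\State Output $\hat y_t\gets\zeta_t+\sum_{s<t\text{ marked}}\psi_{s,t}(a_s)Y_s$
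\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Analysis and Theoretical Guarantees}

Within a run, the probability of an action changes by at most a factor of four. Thus each sample has total weight $\Oh(L)$ over later marked rounds, which limits the effect of corruption. Its weights also have small variation over time. The correlated noise therefore hides the sample from the analyst, which limits overfitting. Stability ensures that little probability mass is lost to restarts.

\begin{theorem}\label{thm:forecast}
If the submitted sequence is always $Q$-stable with $Q\ge1$, then
\[
\E\sum_{t\text{ marked}}\|\hat y_t-\bar g(p_t)\|_\infty\le\Oh\big(L^2m^{1/4}\sqrt{QT}\big)+4L\,\E\sum_{t\text{ marked}}c_t.
\]
\end{theorem}

\section{Learning With Unknown Corruption and Unknown Margin}\label{sec:main}

For a sufficiently large universal constant $c_0$, let
\[
B:=\Big\lceil c_0\Big(L\sqrt{DT\ln(KT)}+L^4m^{1/4}\sqrt T\ln(KT)\Big)\Big\rceil.
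\]

\subsection{Algorithm}

An \emph{agent} consists of the learner of Theorem~\ref{thm:stable} and its own forecaster. In every round of its life, it computes a proposal $p_t$ and a forecast, clipped to $[-1,1]^m$. Let $v_t$ be the largest coordinate of the forecast and $i_t$ its index. The agent is then given a probability $w_t$ and weights $\alpha_t,\beta_t\ge0$ with $\alpha_t+\beta_t\le1$.

With probability $w_t$ the agent is \emph{called}: it plays $a_t\sim p_t$ and flips a fair coin.
\begin{itemize}
\item On heads, the round is marked. The action and the constraint values go to this agent's forecaster. No other part of the algorithm uses the action or the signals of this round.
\item On tails, its learner receives $(a_t,z_{t,0})$ with probability $\alpha_t$ and $(a_t,z_{t,i_t})$ with probability $\beta_t$.
\end{itemize}
Whenever the learner receives no real pair, it is given a simulated one, drawn from $p_t$ and $M_0$.

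Algorithm~\ref{alg:main} uses two kinds of agents. \emph{Scouts} minimize the constraints, in search of a strictly feasible \emph{anchor}. \emph{Optimizers} minimize a penalized loss. When an anchor is available, we mix with it as in the warm-up. Otherwise we accumulate the predicted violation, and double the penalty once it reaches a threshold.

\begin{algorithm}[h]
\caption{Scout and Optimize}\label{alg:main}
\begin{algorithmic}[1]
\For{phase $k=0,1,\dots$, until $T$ rounds have been played}
\State $\Lambda\gets2^k$, $\lambda\gets\Lambda$, $Z\gets0$; there is no anchor
\For{epoch $j=0,1,\dots$}
\State $\varepsilon\gets2^{-j}$, $n\gets2^j\Lambda B$; create a new optimizer
\For{each of $L$ consecutive blocks $b$ of $n$ rounds}
\State Create a new scout
\For{each round $t$ of the block}
\State Get the scout's proposal $s_t$, and the optimizer's $p_t$ and $v_t$
\State Give weights $(0,1)$ to the scout and $\frac1{1+2\lambda}\big(1,\,2\lambda\mathbb I\{v_t>0\}\big)$ to the optimizer
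\If{there is an anchor $\bar s$}
\State $w_t\gets\frac{1-\varepsilon}{1+\lambda[v_t]^+}$, \ $x_t\gets\varepsilon s_t+w_tp_t+w_t\lambda[v_t]^+\bar s$
\Else
\State $w_t\gets1-\varepsilon$, \ $x_t\gets\varepsilon s_t+w_tp_t$, \ $Z\gets Z+w_t[v_t]^+$
\EndIf
\State Play $x_t$: call the scout w.p.\ $\varepsilon$, call the optimizer w.p.\ $w_t$, otherwise sample from $\bar s$
\State If $Z\ge\theta:=23L^2B$, go to the next phase
\EndFor
\State $\bar s_b\gets\frac1n\sum_{t\in b}s_t$
\State $\hat r_b\gets-\max_i\frac2{\Lambda B}\sum_t\val(z_{t,i})$, summing over the scout's unmarked calls
\EndFor
\State Let $b$ be the block of this epoch with the largest $\hat r_b$
\State If $\hat r_b\ge2/\Lambda$, set $\bar s\gets\bar s_b$ and $\lambda\gets\max\{1,2/\hat r_b\}$; otherwise drop the anchor and set $\lambda\gets\Lambda$
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Analysis and Theoretical Guarantees}

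A phase ends only after its optimizers have paid a large penalty. When $C\le B$, their regret on the losses must then be negative enough to pay for the next phase. When $C>B$, the scouts find a good anchor once blocks have length $\Ot(C/\rho)$, and the penalty then stays of order $1/\rho$.

\begin{theorem}\label{thm:main}
Let $\M$ have complexity $D$. Without knowing $C$ or $\rho$, Algorithm~\ref{alg:main} attains
\[
\E V_T=\Oh(L^3B+LC),\qquad
\E R_T=\begin{cases}\Oh(L^2B)&\text{if }C\le B,\text{ for any }\rho\ge0,\\ \Oh(L^4C/\rho)&\text{if }C>B\text{ and }\rho>0.\end{cases}
\]
\end{theorem}

Together with Lemma~\ref{lem:dec}, this gives the bounds stated in the introduction.

\begin{corollary}
For every convex feedback model, Theorem~\ref{thm:main} holds with $\Rm_T^+\le B\le\Ot\big(\Rm_T^+\sqrt{\ln K}+m^{1/4}\sqrt T\ln K\big)$.
\end{corollary}

The next result shows that the change of regime is real. The term $C/\rho$ becomes necessary once $C$ exceeds a constant multiple of the violation allowed on stationary instances.

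\begin{proposition}\label{prop:lower}
(i) For every $\M$, every learner has worst-case expected regret at least $\Rm_T$ on instances with $C=0$.

(ii) Consider two-armed bandits with $m=1$. Let $n\le T/2$ and $0<\rho\le1/3$. A learner with $\E V_T\le\rho n$ on all instances with $C=0$ has $\E R_T\ge C/(12\rho)$ on an instance with margin $\rho$ and $C=6\rho n$. Moreover, on some instance with $C=2n$, every learner has $V_T\ge C/2$.
\end{proposition}

\subsection{Applications}\label{sec:apps}

The table lists some consequences for fixed $m$, omitting factors logarithmic in $T$, $d$ and the number of arms. In every row, the corruption terms are $\Ot(C)$ for violation and $\Ot(C/\rho)$ for regret, with no dependence on the dimension. Details are in Appendix~\ref{app:apps}.

\begin{center}
\begin{tabular}{ll}
\toprule
Losses and constraints (noisy bandit feedback on both) & $B$\\
\midrule
$K$ arms & $\sqrt{KT}$\\
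Linear, on a compact subset of $\mathbb R^d$ & $d\sqrt T$\\
Convex and Lipschitz, on the unit ball of $\mathbb R^d$ & $d^{5/2}\sqrt T$\\
Lipschitz on $[0,1]^d$, for fixed $d$ & $T^{(d+1)/(d+2)}$\\
Contextual, $k$ arms, any finite policy class $\Pi$, no realizability & $\sqrt{kT}\ln|\Pi|$\\
\bottomrule
\end{tabular}
\end{center}

\section{Open Problems}

The holdout must stay hidden, so our proof does not cover adversaries that react to the realized actions. We do not know whether the theorem extends to them, or whether it holds with high probability. Lemma~\ref{lem:dec} uses the switch of the comparator, and it is open whether a static regret bound suffices. If so, the $d^{3/2}\sqrt T$ bound of \citet{bjlr} would improve the convex case. Finally, it would be useful to make the dependence on $m$ logarithmic, and to find efficient stable learners for specific models.

\appendix

\section{Related Works}\label{app:related}

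\paragraph{Online learning under unknown constraints} The closest work is \citet{source}, whose setting we generalize. \citet{hard} bound positive violation with adversarial losses and stationary constraints in tabular MDPs, and mix with a known strictly feasible policy to obtain safety. \citet{ss} reduce constrained contextual bandits to online regression, with bounds that depend on the regression error. Our doubling of the penalty is a version of the exponential potential of \citet{sv}, who observe the constraints exactly.

\paragraph{General theories of partial feedback} Bounding regret by information is due to \citet{rvr}, and combining this with minimax duality to \citet{bdkp}. Lemma~\ref{lem:explore} below follows the duality arguments of \citet{lg} and \citet{frss}. Mixing a few exploratory distributions appears in \citet[Lemma~4]{lat}. Fixed points with randomized rounding are familiar from calibration~\citep{kf}, and the potential in Lemma~\ref{lem:pieces} is of the type introduced by \citet{ay}. To our knowledge, exploration in hindsight and Theorem~\ref{thm:stable} are new.

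\paragraph{Adaptive data analysis and corruption} Adding noise to make a holdout reusable is due to \citet{holdout}. Our analysis uses total-variation stability~\citep{bassily} and leave-one-out comparisons~\citep{fs}. The noise is the tree mechanism of \citet{dnpr} and \citet{css}. \citet{jin} control corruption by grouping rounds with comparable sampling probabilities, and our runs play a similar role.

\section{Omitted Proofs of Section~\ref{sec:prelim}}

\begin{proof}[Proof of Lemma~\ref{lem:dec}]
Let $D_0:=(\Rm_T^+)^2/T\ge1$. Fix $n\le T$ and put $r:=\sqrt{D_0n}\ge\max\{\Rm_n,\sqrt n\}$. We first prove that
\begin{equation}\label{eq:dec}
\dec_{321r}\le10r/n.
\end{equation}
Take a learner with regret at most $r$ over $n$ rounds; the minimax value is attained by compactness. Run it on a fixed model $\bar M$. Let $\bar\Prob$ be the law of the play, and $p$ the expected empirical distribution of its actions. Then $f_{\bar M}(p)-\min f_{\bar M}\le r/n$.

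Fix $M\in\M$, and put $\eta:=H_p^2(M,\bar M)$ and $\Delta:=\min f_{\bar M}-\min f_M$. Since $n/r\le r$,
\[
f_M(p)-\min f_M\le2\sqrt\eta+r/n+\Delta\le2r/n+r\eta+\Delta.
\]
So it suffices to show that $\Delta>8r/n$ implies $\Delta\le320r\eta$.

Let $k:=\lceil8r/\Delta\rceil$. Then $k\le n$, and $k\le10r/\Delta$ because $\Delta\le2$. Write $H_t:=H(M(a_t),\bar M(a_t))$. Among $\lfloor n/k\rfloor\ge n/(2k)$ disjoint intervals of length $k$, there is one, $I$, for which $X:=\sum_{t\in I}H_t^2$ satisfies $\bar\E X\le2k\eta$.

Let $\Prob$ be the law when the model switches from $\bar M$ to $M$ at the start of $I$. Compare with the sequence that plays a best action of the current model. No round has negative regret. On $\{X\le1\}$,
\[
\sum_{t\in I}\big(f_M(a_t)-\min f_M\big)\ge k\Delta-2\sqrt{kX}\ge6r.
\]
Hence $\Prob(X\le1)\le1/6$.

Let $\Prob'$ use $M$ in a round $t\in I$ if $\sum_{s\in I,s\le t}H_s^2\le1$, and use $\bar M$ in all other rounds. Then $\Prob'(X\le1)=\Prob(X\le1)$. Let $W_t$ be the likelihood ratio of $\Prob'$ to $\bar\Prob$ after $t$ rounds. It is a nonnegative supermartingale under $\bar\Prob$, so $\bar\Prob(\max_t\sqrt{W_t}>u)\le u^{-2}$. In a round where $\Prob'$ uses $M$, the mean of $\sqrt{W_t}$ given the past and $a_t$ is $\sqrt{W_{t-1}}(1-H_t^2/2)$. Telescoping gives
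\[
H^2(\bar\Prob,\Prob')=2\big(1-\bar\E\sqrt{W_n}\big)\le\bar\E\Big[\min\{X,1\}\max_t\sqrt{W_t}\Big]\le\int_0^\infty\min\{\bar\E X,u^{-2}\}\,du=2\sqrt{\bar\E X}.
\]
If $\bar\E X\le1/16$, then $\TV\le H$ gives $\Prob'(X\le1)\ge15/16-1/\sqrt2>1/6$, a contradiction. Thus $\eta\ge1/(32k)\ge\Delta/(320r)$, which proves~\eqref{eq:dec}.

Now let $D:=321^2D_0$. If $\gamma<\sqrt D$, then $\dec_\gamma\le2\le D/\gamma$. If $\sqrt D\le\gamma\le\sqrt{DT}$, apply~\eqref{eq:dec} with $n:=\lfloor\gamma^2/D\rfloor\ge\gamma^2/(2D)$. Then $321r\le\gamma$, so $\dec_\gamma\le10\sqrt{2D_0D}/\gamma\le D/\gamma$.
\end{proof}

\section{Omitted Proofs of Section~\ref{sec:stable}}

Throughout this appendix, $\gamma:=\sqrt{DT/\ln(KT)}$.

\subsection{Preliminary Results}

\begin{lemma}\label{lem:explore}
Let $u$ be a nonnegative measure on $\Omega$ with total mass $|u|\le1$, and assign an action $a_\omega$ to each $\omega$. There is $\pi\in\Delta_K$ such that, for all $\bar M$ and $(M_\omega)_{\omega\in\Omega}$ in $\M$,
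\[
\sum_\omega u(\omega)\big(f_{\bar M}(\pi)-f_{M_\omega}(a_\omega)\big)\le\frac{2D}\gamma+2\gamma|u|\sum_\omega u(\omega)H_\pi^2(M_\omega,\bar M).
\]
\end{lemma}
\begin{proof}
Assume $|u|>0$. The left side minus the right side is continuous, affine in $\pi$, and jointly concave in the models. By the minimax theorem, we may choose $\pi$ knowing the models. Put $\gamma':=\gamma|u|\le\sqrt{DT}$, and take the minimizer for $\bar M$ in the definition of $\dec_{\gamma'}$. For every $M$,
\[
f_{\bar M}(\pi)-\min f_M\le2H_\pi(M,\bar M)+\frac D{\gamma'}+\gamma'H_\pi^2(M,\bar M)\le\frac{2D}{\gamma'}+2\gamma'H_\pi^2(M,\bar M).
\]
Apply this to each $M_\omega$ and sum with weights $u(\omega)$.
\end{proof}

Fix a finitely supported prior over deterministic adversaries, and let $q_t(\omega):=\Prob(\omega^*=\omega\mid h_t)$. The learner's probabilities cancel in Bayes' formula. Thus the posterior over adversaries at $h_t$ does not depend on the learner's rule, and is unchanged by further conditioning on $p_t$. We ignore histories that are impossible under every adversary in the prior.

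The \emph{dyadic intervals} are the nodes of the binary tree obtained by repeatedly halving $[T]$. This tree has at most $L$ levels. Call $I$ \emph{calm for $\omega$} if $\omega_t$ is constant on $I$ and
\[
q_{t'}(\omega)\le4q_t(\omega)\qquad\text{for all }t\le t'\text{ in }I.
\]
Singletons are calm, and so are subintervals of calm intervals. Hence the maximal dyadic intervals that are calm for $\omega^*$ form a random partition $\mathcal I$ of $[T]$.

\begin{lemma}\label{lem:pieces}
There is an integer $S=\Oh(L\ln(KT))$ such that $\Prob(|\mathcal I|>S)\le1/T$ under every learner's rule.
\end{lemma}
\begin{proof}
By Bayes' formula, $\xi_t:=1/q_t(\omega^*)\ge1$ is a supermartingale for the filtration generated by $(h_t,\omega^*)$. Set $U_1:=\xi_1$ and $J_1:=0$. If $\xi_{t+1}<U_t/4$, we \emph{reset}: $U_{t+1}:=\xi_{t+1}$ and $J_{t+1}:=J_t+1$. Otherwise, $U_{t+1}:=\max\{U_t,\xi_{t+1}\}$ and $J_{t+1}:=J_t$.

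Let $\phi(x,u):=(x+u)/(2\sqrt u)$. Then $\phi(x,u)\ge\sqrt x=\phi(x,x)$, and $\phi(x,u)\ge\frac54\sqrt x$ when $x<u/4$. So in all cases
\[
(5/4)^{J_{t+1}}\phi(\xi_{t+1},U_{t+1})\le(5/4)^{J_t}\phi(\xi_{t+1},U_t).
\]
Since $\phi$ is affine and increasing in $x$, the process $(5/4)^{J_t}\phi(\xi_t,U_t)$ is a supermartingale. Therefore
\[
\E(5/4)^{J_T}\le\E\sqrt{\xi_1}=\sum_\omega\sqrt{q_1(\omega)}\le\sqrt{|\Omega|}.
\]
By Markov's inequality, $J_T\le\log_{5/4}(T\sqrt{|\Omega|})$ with probability at least $1-1/T$.

If $t<t'$ and $\xi_{t'}<\xi_t/4$, a reset occurs in $(t,t']$. So each level of the tree has at most $J_T+1$ intervals that are not calm, counting one for the switch of $\omega^*$. These intervals are the internal nodes of a binary tree with leaves $\mathcal I$. Hence $|\mathcal I|\le1+L(J_T+1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stable}}

\paragraph{Reduction to a prior} Let $\delta:=1/(T(1+\gamma))$. Take a finite set $\mathcal P\subset\Delta_K$ whose open Hellinger balls of radius $\delta$ cover $\Delta_K$. For $\bar p\in\Delta_K$, define a distribution on $\mathcal P$ by $\mathsf K(p\mid\bar p)\propto[\delta-H(p,\bar p)]^+$. It is continuous in $\bar p$.

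There are finitely many deterministic rules with announcements in $\mathcal P$. By the minimax theorem, it suffices to find, for each finitely supported prior, a mixture of always $Q$-stable rules of this kind with the claimed expected regret. Fix such a prior, and let $\mathcal G:=\{|\mathcal I|\le S\}$.

\paragraph{The hidden sequence} For a dyadic interval $I$ with last round $e$, define
\[
u_I(\omega):=\Prob(\omega^*=\omega,\ \mathcal G,\ I\in\mathcal I\mid h_e,p_e).
\]
The history $h_e$ determines whether $I$ is calm for $\omega$, and $u_I(\omega)=0$ if it is not. Since $u_I\le q_e$, we get
\begin{equation}\label{eq:dom}
u_I(\omega)\le4q_t(\omega)\qquad\text{for all }t\in I\text{ and }\omega\in\Omega.
\end{equation}
Let $\pi_I$ be given by Lemma~\ref{lem:explore} for $u_I$ and $a_\omega:=\omega_e$. It is a function of $(h_e,p_e)$.

After the game, define $A=(A_1,\dots,A_T)$ as follows. On $\mathcal G$, for each $I\in\mathcal I$, draw one action from $\pi_I$ and repeat it throughout $I$. Outside $\mathcal G$, let $A_t=1$ for all $t$. The sequence $A$ has at most $S$ constant pieces, so it takes at most $(KT)^S$ values.

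\paragraph{The rule} These objects depend on the learner's rule, which we define by backward induction. Suppose the rule is fixed at all histories of rounds after $t$. This determines $u_I$ and $\pi_I$ for every interval ending at or after $t$. It therefore determines
\[
F(p):=\Prob(A_t=\cdot\mid h_t,\,p_t=p)\qquad\text{for each }p\in\mathcal P.
\]
By Brouwer's theorem, the continuous map $\bar p\mapsto\sum_p\mathsf K(p\mid\bar p)F(p)$ has a fixed point $\bar p_t$. At $h_t$, the learner announces $p_t\sim\mathsf K(\cdot\mid\bar p_t)$. Thus $H(p_t,\bar p_t)<\delta$ and, by the tower rule,
\begin{equation}\label{eq:fixed}
\bar p_t(a)=\Prob(A_t=a\mid h_t)=\sum_{I\ni t}\E\big[|u_I|\pi_I(a)\mid h_t\big]+\mathbb I\{a=1\}\Prob(\mathcal G^c\mid h_t).
\end{equation}
Likewise, $\sum_{I\ni t}\E[u_I(\omega)\mid h_t]=\Prob(\omega^*=\omega,\mathcal G\mid h_t)$.

\paragraph{Regret} Fix $h_t$ and arbitrary models $\bar M$ and $(M_\omega)$. Apply Lemma~\ref{lem:explore} to each of the at most $L$ intervals $I\ni t$. On the support of $u_I$ we have $a_\omega=\omega_t$. Use~\eqref{eq:dom} on the right side, take expectations given $h_t$, and sum over $I$. By~\eqref{eq:fixed},
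\begin{equation}\label{eq:ratio}
f_{\bar M}(\bar p_t)-\sum_\omega q_t(\omega)f_{M_\omega}(\omega_t)\le\frac{2LD}\gamma+8\gamma\sum_\omega q_t(\omega)H^2_{\bar p_t}(M_\omega,\bar M)+2\Prob(\mathcal G^c\mid h_t).
\end{equation}
Replacing $\bar p_t$ by $p_t$ costs $\Oh((1+\gamma)\delta)=\Oh(1/T)$.

Given $h_t$, Inequality~\eqref{eq:ratio} holds for all models at once. So we may apply it to
\[
M_\omega:=\E[M_t\mid h_t,p_t,\omega^*=\omega]\qquad\text{and}\qquad\bar M:=\sum_\omega q_t(\omega)M_\omega,
\]
which lie in $\M$ by convexity. With $p_t$ in place of $\bar p_t$, the left side is the expected regret of round $t$ given $(h_t,p_t)$. Since $H^2\le\mathrm{KL}$, the sum on the right is at most the conditional mutual information between $\omega^*$ and $(a_t,z_t)$. By the chain rule and Lemma~\ref{lem:pieces}, the expected regret is at most
\[
2LDT/\gamma+8\gamma\ln|\Omega|+\Oh(1)=\Oh\big(L\sqrt{DT\ln(KT)}\big).
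\]

\paragraph{Stability} Let $\mu_t$ be the law of the whole sequence $A$ given $h_t$. For $s<t$, compare both $\bar p_t$ and $\bar p_s$ with the law of $A_t$ given $h_s$. The triangle and data-processing inequalities give
\begin{equation}\label{eq:move}
H^2(\bar p_t,\bar p_s)\le2\,\mathrm{KL}(\mu_t\|\mu_s)+4\Prob(A_t\ne A_s\mid h_s).
\end{equation}
Fix $j\ge0$, put $t_k:=1+k2^j$, and let $X_j:=\sum_{k\ge1:\,t_k\le T}H^2(\bar p_{t_k},\bar p_{t_{k-1}})$. Given any $h_{t_k}$, the remaining terms have expected sum at most $W:=2S\ln(KT)+4S$. Indeed, the KL terms in~\eqref{eq:move} sum in expectation to at most the entropy of $\mu_{t_k}$, and $A$ has fewer than $S$ switches.

By Markov's inequality, after any stopping time the sum grows by a further $4W$ with probability at most $1/4$. Each term is at most $2$, so iterating gives $\Prob(X_j>L(4W+2))\le4^{-L}$. There are at most $L$ relevant values of $j$. Hence $\sum_jX_j\le L^2(4W+2)$ with probability at least $1-1/T$.

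We finish with the Rademacher--Menshov decomposition. Every segment $[s,t]$ is a concatenation of at most $2L$ segments of the form $[1+k2^j,1+(k+1)2^j]$, and non-overlapping segments use different pieces. By Cauchy--Schwarz,
\[
\sum_a\vn{(\sqrt{\bar p_t(a)})_t}^2\le2L\sum_jX_j.
\]
Passing from $\bar p_t$ to $p_t$ changes the square root of the left side by at most $2\delta\sqrt T\le2$. So the announcements are $Q$-stable with probability at least $1-1/T$, for some $Q=\Oh(L^3W)=\Oh(L^4\ln^2(KT))$ that does not depend on the prior.

Finally, modify the rule: if the next announcement would break $Q$-stability, repeat the previous one until the end. This adds at most $2$ to the expected regret. Drawing all its randomness in advance expresses the modified rule as a mixture of deterministic, always $Q$-stable rules. \qed

\section{Omitted Proofs of Section~\ref{sec:forecast}}

Set $\psi_{s,t}:=0$ for $t\le s$.

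\begin{lemma}\label{lem:runs}
For every submitted sequence, every round $s$ and every action $a$,
\[
\text{(i)}\ \sum_{t\text{ marked}}\psi_{s,t}(a)\le4L,\qquad\text{(ii)}\ \sum_{t=1}^T\big(\psi_{s,t}(a)-\psi_{s,t^-}(a)\big)^2\le\frac{81L}{N_s(a)^2}.
\]
(iii) If the sequence is $Q$-stable with $Q\ge1$, then $\Sigma:=\sum_{t\text{ marked}}\sum_ap_t(a)/N_t(a)\le\min\{T,20LQ\}$.
\end{lemma}
\begin{proof}
In a run starting at $b$, we have $\frac23\sqrt{p_b(a)}\le\sqrt{p_t(a)}\le\frac43\sqrt{p_b(a)}$. Thus $p_t(a)\le4p_s(a)$ for $s,t$ in the same run. Along the marked rounds of a run, $N_t(a)$ takes the values $1,2,\dots$. This proves (i).

For (ii), assume $p_s(a)>0$. Put $N:=N_s(a)$ and $r_t:=p_t(a)/p_s(a)$, and consider the part of the run after $s$. There $r_t\le4$ and $\vn{\sqrt r}\le1/2$, so $\vn r\le2$. The sequence $1/N_t(a)$ is monotone with values in $[0,1/N]$, so its seminorm is at most $1/N$. Since $\vn{uv}\le\|u\|_\infty\vn v+\vn u\|v\|_\infty$, the product has seminorm at most $6/N$. Extending it by zero adds at most two jumps, each of size at most $4/N$. Hence $\vn{(\psi_{s,t}(a))_{0\le t\le T}}^2\le81/N^2$. The segments $[t^-,t]$ of a given length do not overlap, and there are at most $L$ lengths. This proves (ii).

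For (iii), if consecutive runs start at $b$ and $b'$, then $p_b(a)\le9\vn{(\sqrt{p_t(a)})_{b\le t\le b'}}^2$. The squared seminorm is superadditive over consecutive segments. The last run has $p_b(a)\le\frac94p_T(a)$. So the sum of $p_b(a)$ over all runs of all actions is at most $9Q+9/4$. Each run contributes at most $\frac{16}9Lp_b(a)$ to $\Sigma$, giving $\Sigma\le20LQ$. The bound $\Sigma\le T$ is immediate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:forecast}]
Let the transcript $\mathcal T$ consist of the analyst's randomness and all forecasts. It determines the strategies, the marks and the weights $\psi$. Since $\bar g$ is fixed, it also determines signed coordinate vectors $d_t$ with $\langle d_t,\hat y_t-\bar g(p_t)\rangle=\|\hat y_t-\bar g(p_t)\|_\infty$. Define
\[
\Phi_s(\mathcal T;a,y):=\sum_{t\text{ marked}}\psi_{s,t}(a)\langle d_t,y\rangle.
\]
Then $|\Phi_s|\le4L$ by Lemma~\ref{lem:runs}(i), and the total error equals
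\begin{equation}\label{eq:split}
\sum_{t\text{ marked}}\langle d_t,\zeta_t\rangle+\sum_{s\text{ marked}}\Phi_s(\mathcal T;a_s,Y_s)-\sum_{t\text{ marked}}\langle d_t,\bar g(p_t)\rangle.
\end{equation}

\paragraph{Noise} Each coordinate of $\zeta_t$ is a centered Gaussian with variance at most $L\sigma^2$. So the first sum has expectation at most $\sum_t\E\|\zeta_t\|_\infty\le T\sigma\sqrt{2L\ln(2m)}\le2LT\sigma$.

\paragraph{Replacing one sample} Condition on the analyst's randomness and on everything up to the decision to mark round $s$. Let $P_{a,y}$ be the law of $\mathcal T$ when the sample of this round is $(a,y)$. Let $P_0$ be its law when $Y_s$ is replaced by zero; this law does not depend on $a_s$.

Reveal the later forecasts and samples in order. Given those already revealed, a later sample has the same law in both experiments. A later increment $\hat y_t-\hat y_{t^-}$, with $\hat y_0:=0$, is Gaussian with covariance $\sigma^2I_m$ in both. Its two means differ by $(\psi_{s,t}(a)-\psi_{s,t^-}(a))y$. The chain rule, Lemma~\ref{lem:runs}(ii) and Pinsker's inequality give
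\[
\mathrm{KL}(P_{a,y}\|P_0)\le\frac{81mL}{2\sigma^2N_s(a)^2},\qquad\TV(P_{a,y},P_0)\le\frac{9\sqrt{mL}}{2\sigma N_s(a)}.
\]
Let $(a_s',Y_s')$ be a conditionally independent copy of the sample, which the algorithm never sees. Exchanging the two copies shows that, under our conditioning,
\[
\E\big[\Phi_s(\mathcal T;a_s,Y_s)-\Phi_s(\mathcal T;a_s',Y_s')\big]\le8L\,\E\,\TV(P_{a_s,Y_s},P_{a_s',Y_s'})\le\frac{72L\sqrt{mL}}\sigma\sum_a\frac{p_s(a)}{N_s(a)}.
\]
Summing over $s$, replacing each sample in~\eqref{eq:split} by its copy costs at most $72L\sqrt{mL}\,\E\Sigma/\sigma$ in expectation.

\paragraph{Bias} Given $\mathcal T$, the copy $a_s'$ has law $p_s$, and $Y_s'$ has conditional mean $g_s(a_s')$. After the replacement, the last two sums of~\eqref{eq:split} therefore have conditional mean
\[
\sum_{t\text{ marked}}\sum_a\frac{p_t(a)}{N_t(a)}\Big\langle d_t,\ \sum_s\big(g_s(a)-\bar g(a)\big)-\bar g(a)\Big\rangle,
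\]
where $s$ ranges over the $N_t(a)-1$ earlier marked rounds of the current run of $a$. This is at most
\[
\Sigma+\sum_{s\text{ marked}}c_s\sum_ap_s(a)\sum_{t\text{ marked}}\psi_{s,t}(a)\le\Sigma+4L\sum_{s\text{ marked}}c_s.
\]
By Lemma~\ref{lem:runs}(iii), the terms that do not involve $c_s$ total at most
\[
2LT\sigma+1440L^{5/2}\sqrt m\,Q/\sigma+\sqrt{20LQT}=\Oh\big(L^2m^{1/4}\sqrt{QT}\big).\qedhere
\]
\end{proof}

\section{Omitted Proofs of Section~\ref{sec:main}}

\subsection{Preliminary Results}

\begin{lemma}\label{lem:agent}
Condition on the past when an agent is created, and let sums range over its life. For every fixed sequence of strategies $(u_t)$ with at most one switch, both
\[
\E\sum_tw_t|v_t-G(p_t)|\qquad\text{and}\qquad\E\sum_tw_t\Big[\alpha_t\big(\ell_t(p_t)-\ell_t(u_t)\big)+\beta_t\big(v_t-G(u_t)\big)\Big]
\]
are at most $B+6L\,\E\sum_tw_tc_t$.
\end{lemma}
\begin{proof}
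Extend the agent's life to $T$ rounds with $w_t=0$. The rest of the algorithm accesses this agent's marked data only through its forecasts. So it acts as an analyst, whose randomness includes the environment's draws in all other rounds. Let $e_t$ be the sup-norm error of the clipped forecast; clipping cannot increase it. A round is marked with probability $w_t/2$, after $e_t$ is determined. Theorems~\ref{thm:stable} and~\ref{thm:forecast} give, for large $c_0$,
\[
\E\sum_tw_te_t\le B/3+4L\,\E\sum_tw_tc_t.
\]
The first claim follows from $|v_t-G(p_t)|\le e_t$.

For the agent's learner, everything else acts as a randomized adversary in the proposal game. This adversary flips the coins and then selects $M_{t,0}$, $M_{t,i_t}$ or $M_0$. The first two have probabilities $w_t\alpha_t/2$ and $w_t\beta_t/2$. It can draw any other signals of the round conditionally on the revealed pair. The sequence $(u_t)$ is a mixture of elements of $\Omega$, so Theorem~\ref{thm:stable} gives
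\[
\E\sum_tw_t\Big[\alpha_t\big(\ell_t(p_t)-\ell_t(u_t)\big)+\beta_t\big(g_{t,i_t}(p_t)-g_{t,i_t}(u_t)\big)\Big]\le B/3.
\]
The second claim follows from $g_{t,i_t}(p_t)-g_{t,i_t}(u_t)\ge v_t-G(u_t)-e_t-2c_t$.
\end{proof}

In epoch $0$, the optimizer has $w_t=0$, so a phase with $\Lambda B\ge T$ is the last. Thus there are at most $L$ phases, at most $L$ epochs per phase, and at most $L^3$ scouts. Also, $1\le\lambda\le\Lambda$ always holds.

\paragraph{Scouts} Add the two bounds of Lemma~\ref{lem:agent}, taking for $u_t$ a minimizer of $G$. Given the past at the start of a block $b$,
\begin{equation}\label{eq:scout}
\E\sum_{t\in b}\varepsilon\big(G(s_t)+\rho\big)\le2B+12L\,\E\sum_{t\in b}\varepsilon c_t.
\end{equation}
Note that $G(s_t)+\rho\ge[G(s_t)]^+\ge0$.

\paragraph{Estimated margins} Let $\chi_t$ indicate an unmarked call of the scout, which has probability $\varepsilon/2$. Since $\varepsilon n=\Lambda B$, the variables $\frac2{\Lambda B}\chi_t\val(z_{t,i})-\frac1ng_{t,i}(s_t)$ are martingale differences. They are bounded by $3/(\Lambda B)$, and their conditional variances over a block sum to at most $2/(\Lambda B)$. By Freedman's inequality, their sum exceeds $1/\Lambda$ in absolute value with probability at most $2e^{-B/(6\Lambda)}$.

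A block can be completed only if $\Lambda B\le T$, and then $B/\Lambda\ge B^2/T\ge12L$. Take a union bound over $m$ constraints and at most $T$ blocks. On an event $\mathcal E$ of probability at least $1-1/T$, every completed block $b$, of length $n_b$, satisfies
\begin{equation}\label{eq:test}
|\hat r_b+G(\bar s_b)|\le\frac1\Lambda+\frac{C_b}{n_b},\qquad\text{where }C_b:=\sum_{t\in b}c_t.
\end{equation}

\subsection{Regret in Theorem~\ref{thm:main}}

For an epoch $e$, let $R_e$ be its regret, $C_e$ its corruption, and $Z_e$ the increase of $Z$ during it. The regret of a round is at most $2\varepsilon+w_t(\ell_t(p_t)-\ell_t(x_t^*))$, plus $2\lambda w_t[v_t]^+$ if there is an anchor. Without an anchor, $\lambda=\Lambda$ and $Z$ increases by $w_t[v_t]^+$. In both cases,
\[
R_e+2\Lambda Z_e\le2L\Lambda B+\sum_{t\in e}w_t\big(\ell_t(p_t)-\ell_t(x_t^*)+2\lambda[v_t]^+\big).
\]
Apply Lemma~\ref{lem:agent} to the optimizer with $u_t=x_t^*$. Multiply by $1+2\lambda\le3\lambda$ and use $G(x_t^*)\le0$. Given the past at the start of the epoch,
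\begin{equation}\label{eq:epoch}
\E[R_e+2\Lambda Z_e]\le2L\Lambda B+3\lambda\big(B+6L\,\E C_e\big).
\end{equation}

\paragraph{The case $C\le B$} Let $P_k$ be the probability that phase $k$ begins, and sum~\eqref{eq:epoch} over its epochs. Given that the phase begins, the right sides total at most $\Lambda(2L^2B+3LB+18LB)\le2^k\theta$. The next phase begins only if $Z\ge\theta$. So phase $k$ contributes at most $\theta(2^kP_k-2^{k+1}P_{k+1})$ to the expected regret. The sum telescopes, giving $\E R_T\le\theta=23L^2B$.

\paragraph{The case $C>B$ and $\rho>0$} Let $n^*:=64(B+6LC)/\rho=\Oh(LC/\rho)$. Call an epoch \emph{reliable} if $\Lambda\ge64/\rho$ and $n\ge n^*$. For a block of such an epoch, \eqref{eq:scout} gives
\[
\E\,\frac1n\sum_{t\in b}\big(G(s_t)+\rho\big)\le\frac2\Lambda+\frac{12LC}n\le\frac\rho{16}.
\]
By convexity of $G$ and Markov's inequality, the block is completed with $G(\bar s_b)>-3\rho/4$ with conditional probability at most $1/4$. The probability that this happens to all $L$ blocks of some reliable epoch is at most $L^24^{-L}\le1/T$.

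Let $\mathcal E'$ be the event that this does not happen and that $\mathcal E$ holds. Then $\Prob(\mathcal E')\ge1-2/T$. On $\mathcal E'$, by~\eqref{eq:test}, each completed reliable epoch has a block with $\hat r_b\ge\rho/2\ge2/\Lambda$. The next epoch then has an anchor and $\lambda\le4/\rho$. Two facts follow on $\mathcal E'$.
\begin{enumerate}
\item[(a)] We always have $\Lambda B\le2n^*$. Indeed, all epochs of a phase with $\Lambda B\ge n^*$ are reliable. So $Z$ stays zero and that phase is the last.
\item[(b)] Every epoch with $n>2n^*$ has $\lambda\le64/\rho$. By (a), it is not the first of its phase. Either $\Lambda<64/\rho$, or the preceding epoch is reliable.
\end{enumerate}
Now classify each epoch at its start. Epochs with $n\le2n^*$ contain at most $4L^2n^*$ rounds in total, and each round has regret at most $2$. An epoch with $n>2n^*$, $\Lambda B\le2n^*$ and $\lambda\le64/\rho$ has conditional expected regret at most $7Ln^*$ by~\eqref{eq:epoch}, and there are at most $L^2$ of them. The remaining epochs occur only outside $\mathcal E'$, so they contribute at most $2T\cdot2/T$. Altogether,
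\[
\E R_T\le8L^2n^*+7L^3n^*+4=\Oh(L^4C/\rho).
\]

\subsection{Violation in Theorem~\ref{thm:main}}

We have $V_T\le C+\sum_t[G(x_t)]^+$. In a round without an anchor, convexity of $G$ gives
\[
[G(x_t)]^+\le\varepsilon[G(s_t)]^++w_t|v_t-G(p_t)|+w_t[v_t]^+.
\]
The last terms sum to at most $\theta+1$ in each phase.

Suppose instead that the anchor comes from block $b$. On $\mathcal E$, Inequality~\eqref{eq:test} and $\hat r_b\ge2/\Lambda$ give $G(\bar s)\le-\hat r_b/2+C_b/n_b\le-1/\lambda+C_b/n_b$. The anchor has weight $w_t\lambda[v_t]^+\le1$, so it cancels the term $w_t[v_t]^+$:
\[
[G(x_t)]^+\le\varepsilon[G(s_t)]^++w_t|v_t-G(p_t)|+C_b/n_b.
\]
This anchor is used for at most $2Ln_b$ rounds. So the last terms sum to at most $2LC$ over the whole game.

Bound the first terms by~\eqref{eq:scout} and the second terms by Lemma~\ref{lem:agent}. The scouts have disjoint lives, and so do the optimizers. The complement of $\mathcal E$ contributes at most $1$. Thus
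\[
\E V_T\le C+(2L^3B+12LC)+(L^2B+6LC)+L(\theta+1)+2LC+1=\Oh(L^3B+LC).
\]
This completes the proof of Theorem~\ref{thm:main}. \qed

\subsection{Lower Bounds}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
For (i), draw every constraint signal independently from $M_0$. All strategies are feasible and these signals carry no information, so the problem is the unconstrained one.

For (ii), we adapt the two-instance argument of \citet{mannor}. In both instances, $\ell_t=(1,0)$ for $t\le n$, $\ell_t=(0,0)$ afterwards, and $g_t(1)=-\rho$ throughout. In the first, $g_t(2)=3\rho$ throughout, so $C=0$. There $V_T\ge\sum_{t\le n}(3\rho-4\rho x_t(1))$, which forces $\E\sum_{t\le n}x_t(1)\ge n/2$.

In the second, $g_t(2)$ is $3\rho$ for $n$ rounds, then $-3\rho$ for $n$ rounds, and then $0$. Arm $2$ is feasible, the margin is $\rho$, and $C=6\rho n$. The instances agree up to round $n$, so $\E R_T\ge n/2=C/(12\rho)$.

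For the last claim, let both arms have constraint mean $1$ for $n$ rounds, $-1$ for $n$ rounds, and $0$ afterwards.
\end{proof}

\subsection{Details for Section~\ref{sec:apps}}\label{app:apps}

\paragraph{Compact action sets} Run the agents on a finite net such that every action has a net point within $1/T$ under all $f\in\mathcal F$. Define $G$, $\rho$, $C$ and the benchmark on the full action set. Comparators enter the analysis only through Lemma~\ref{lem:agent}. Rounding them to the net costs at most $1$ there, and that proof has slack $B/3$. So Theorem~\ref{thm:main} still holds, with $K$ the size of the net. In the linear, convex and Lipschitz cases, $\ln K=\Oh(d\ln(dT))$.

\paragraph{Arms, linear functions and convex functions} Let $\|\cdot\|_p$ be the $L^2(p)$ norm. Suppose that for each $\bar f\in\mathcal F$ and each finitely supported prior on $f\in\mathcal F$, some $p$ satisfies
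\begin{equation}\label{eq:ir}
\bar f(p)-\E\min f\le\tau+\sqrt{\beta\,\E\|f-\bar f\|_p^2}.
\end{equation}
Since $\|f-\bar f\|_p^2\le4H_p^2$, the minimax theorem gives $\dec_\gamma\le\tau+(\sqrt\beta+1)^2/\gamma$.

If $\mathcal F$ spans a space of dimension $d$, let $p$ be the law of a minimizer $a_f$ of $f$, as in \citet{rvr}. The left side of~\eqref{eq:ir} is $\E(\bar f-f)(a_f)$. Expanding in an orthonormal basis for $L^2(p)$ and applying Cauchy--Schwarz gives~\eqref{eq:ir} with $\tau=0$ and $\beta=d$. So $D=4d$, and MABs are the case $d=K$.

On the unit ball, \citet[Theorem~3]{lat} proves~\eqref{eq:ir} with $\tau=1/T$ and $\beta=\Oh(d^4\ln(dT))$, for functions into $[0,1]$ that are $T$-Lipschitz and $\frac1{4(T+1)}$-strongly convex. For $1$-Lipschitz convex $f$ into $[-1,1]$, apply it to $\frac{1+f(a)}4+\frac{\|a\|_2^2}{8(T+1)}$ and round $p$ to the net. This gives~\eqref{eq:ir} with $\tau=\Oh(\sqrt\beta/T)$. Since $D/\gamma\ge\sqrt{D/T}$ in the relevant range, we may take $D=\Oh(d^4\ln(dT))$.

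\paragraph{Contextual and Lipschitz bandits} With $k$ arms and $N$ experts, the loss-based version of Exp4 has expected regret $\Oh(\sqrt{kn\ln N})$~\citep[Theorem~4.2]{bcb}. For contextual bandits on a finite context space, actions are policies and a signal is a context together with a value. The class $\M$ is induced by all joint laws of contexts and arm values. Take as experts the policy sequences with at most one switch. This gives $\Rm_n=\Oh(\sqrt{kn\ln(|\Pi|n)})$.

For Lipschitz bandits, take as arms a grid of mesh about $n^{-1/(d+2)}$, and as experts its sequences with at most one switch. This gives $\Rm_n=\Ot(n^{(d+1)/(d+2)})$. In both cases, Lemma~\ref{lem:dec} yields the stated value of $B$.

\end{document}
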